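# Black-Box Conditional Independence Testing: Minimax Rates and Optimal Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional independence tests built on learned models of $X\mid Z$ and $Y\mid Z$ are usually justified by assuming that the product of the two model errors is $o(n^{-1/2})$. We determine how much power such models actually permit. Given two black-box models and bounds on their Hellinger errors, we find the smallest Hölder-smooth dependence, in total variation, that a valid test can detect. The result covers every sample size, smoothness, dimension and pair of errors, and is sharp up to a squared logarithm. The rate is not a function of the product of the errors. When the smoothness is at least a quarter of the dimension, we characterize with no logarithmic gap when the known-model rate is attainable. Two equally accurate models need errors $O(n^{-1/4})$, whereas for unequal errors the product may exceed $n^{-1/2}$ polynomially. Our test needs only samples from the models and is valid in finite samples.

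## 1. Introduction

Testing the null hypothesis

$$H_0: X\perp\!\!\!\perp Y\mid Z \tag{1}$$

is a basic task in variable selection and causal inference. For continuous $Z$, no valid test has nontrivial power without further information (Shah & Peters, 2020). That information often comes from machine learning models of $X\mid Z$ and $Y\mid Z$. Doubly robust tests combine the two models and are valid when the product of their errors is $o(n^{-1/2})$ (Shah & Peters, 2020; Shi et al., 2021; Niu et al., 2024; Zhang et al., 2024; 2026).

For estimation, the role of this product is well understood. If only the errors of the models are known, the minimax error for the expected conditional covariance or the average treatment effect is $n^{-1/2}$ plus their product (Balakrishnan et al., 2023; Jin & Syrgkanis, 2025).

However, the corresponding *structure-agnostic* limit for testing (1) has, to our knowledge, remained open. Omnibus tests detect dependence at rates slower than $n^{-1/2}$ (Neykov et al., 2021), which suggests two answers. The product might need to be $O(n^{-1/2})$, as the validity proofs suggest. Or it might only need to lie below the detection rate, as a bias calculation suggests. We show that neither answer is correct in general. App. A discusses further related work and credits the techniques we use.

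**Our Contributions.**

1. We determine the structure-agnostic minimax separation rate for (1), up to a squared logarithm. The result holds for every pair of models with densities bounded above and below.
2. For smoothness at least a quarter of the dimension, we give a necessary and sufficient condition for learned models to attain the rate of the true ones.
3. We construct a rate-optimal, permutation-free test that uses at most one draw from each model per observation.

## 2. Preliminaries

### 2.1 Problem Setup

We observe $n$ i.i.d. copies of $(X,Y,Z)\sim P$ on $[0,1]^{d_X}\times[0,1]^{d_Y}\times[0,1]^{d_Z}$, where $d_Z\ge1$. We allow $d_X=0$ or $d_Y=0$, meaning that the variable takes values in $\{0,1\}$. Let $d=d_X+d_Y+d_Z$. Densities are taken with respect to uniform probability measures.

We are given two *pilot models*, which are arbitrary measurable conditional densities $\hat p_z(x)$ and $\hat q_z(y)$ with

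$$1/B\le \hat p,\hat q\le B. \tag{2}$$

They are fixed, as they would be after training on independent data. With $H^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$, let $\mathcal P$ contain every $P$ such that

$$\mathbb E_P H^2(P_{X|Z},\hat p_Z)\le\delta_X^2,\qquad \mathbb E_P H^2(P_{Y|Z},\hat q_Z)\le\delta_Y^2 .$$

Nothing else is assumed about $P_{X|Z}$, $P_{Y|Z}$ or $P_Z$. We label the variables so that $0\le\delta_X\le\delta_Y\le1$.

Dependence is described by the signed measure

$$D_P=P-P_{X|z}(dx)\,P_{Y|z}(dy)\,P_Z(dz).$$

The null is $\mathcal P_0=\{P\in\mathcal P:D_P=0\}$. For $s>0$, the alternative $\mathcal P_1(\rho)$ consists of those $P\in\mathcal P$ for which $D_P$ has a density in the unit $s$-Hölder ball and $\|D_P\|_1\ge\rho$. In this ball, all derivatives in the continuous coordinates of orders $0,\dots,\lceil s\rceil-1$ are bounded by 1. Those of top order are $(s-\lceil s\rceil+1)$-Hölder with constant 1.

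Fix $\alpha\in(0,1/4]$. The *minimax separation* $\rho^\star$ is the infimum of those $\rho$ for which some test has type 1 error at most $\alpha$ on $\mathcal P_0$ and type 2 error at most $\alpha$ on $\mathcal P_1(\rho)$. All constants, including those in $\lesssim$ and $\asymp$, depend only on $(s,d_X,d_Y,d_Z,B,\alpha)$.

### 2.2 A Doubly Robust Signed Measure

For each observation, draw independent fair signs $\zeta,\zeta'$. Let $\tilde X=X$ if $\zeta=1$, and otherwise draw $\tilde X\sim\hat p_Z$ afresh. Define $\tilde Y$ from $\zeta'$ and $\hat q_Z$ in the same way. Let $\mu$ be the law of $(\tilde X,\tilde Y,Z)$, and set

$$\Delta(E)=\mathbb E\big[\zeta\zeta'\,\mathbf 1\{(\tilde X,\tilde Y,Z)\in E\}\big].$$

Under the null, $\Delta=0$ if either pilot is correct.

### 2.3 The Bias on a Grid

Divide the three coordinate spaces into $k_X,k_Y,k_Z$ congruent pieces. This gives $K=k_Xk_Yk_Z$ cells $c=(i,j)$. Here $i$ indexes the $x$-piece and $j$ indexes the $(y,z)$-piece, which we call a *row*. There are $J=k_Yk_Z$ rows, and $l$ denotes the $z$-piece of row $j$.

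A subscript $c$, $j$ or $l$ on a measure denotes the mass of that cell, row or $z$-piece. We take $0/0=0$ and write

$$\sigma=\sqrt{K/n},\qquad \tau=\sigma k_X^{-1/4}.$$

**Lemma 2.1 (Geometry of the bias).** *Let $P\in\mathcal P$.*

*(i) $\sum_c|\Delta_c-D_P(c)/4|\le\delta_X\delta_Y$.*

*(ii) If $P\in\mathcal P_0$, then $\sum_c\Delta_c^2/\mu_c\le\delta_X^2$.*

*(iii) If $P\in\mathcal P_0$, $|w_{ij}|\le1$, and $k_X^{-1}\sum_iw_{ij}^2\le\kappa^2$ for every row $j$, then*

$$\sum_{i,j}w_{ij}\Delta_{ij}\le\sqrt{2B}\,\kappa\,\delta_X\delta_Y+\delta_X^2 .$$

The proof is in App. B.1. Part (i) is the usual product bound. Parts (ii) and (iii) restrict the shape of the bias, and they are what allow a test to improve on the product condition.

## 3. Main Results

### 3.1 Theoretical Guarantees

Define $r=\max_{i\le7}r_i\in[n^{-1/2},1]$ from the following table.

| $i$ | $r_i$ | $F_i$ |
|---|---|---|
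| 1 | $n^{-2s/(4s+d)}$ | $\sqrt K/n$ |
| 2 | $\delta_X\delta_Y$ | $\delta_X^2\delta_Y^2$ |
| 3 | $\delta_X\wedge(\delta_X^2\delta_Y^2/n)^{s/(4s+d-d_X/2)}$ | $\delta_X^2\wedge\delta_X\delta_Y\tau$ |
| 4 | $(\delta_X^4/n)^{s/(4s+d)}$ | $\delta_X^2\sigma$ |
| 5 | $(\delta_X^2/n)^{s/(2s+d)}$ | $\delta_X^2\sigma^2$ |
| 6 | $(\delta_Y^2/n^3)^{s/(4s+2d-d_X)}$ | $\delta_YK/\sqrt{n^3k_X}$ |
| 7 | $n^{-3s/(4s+d+d_Z)}$ | $K/\sqrt{n^3k_Xk_Y}$ |

The last column is the form used in the proofs. On any grid of side length $\asymp r^{1/s}$, substitution gives

$$r^2\gtrsim F_i\ \text{ for every } i,\qquad r^2\asymp F_i\ \text{ if } r=r_i. \tag{3}$$

The first term is sampling noise and the second is the size of the bias. The third and fourth arise because a small bias, concentrated on a few rows or cells, can imitate a much larger diffuse dependence. The last three terms matter only when $s<d/4$.

**Theorem 3.1 (Validity and power).** *The test in Alg. 1 has type 1 error at most $\alpha$ on $\mathcal P_0$. For a constant $\Lambda$, it has type 2 error at most $\alpha$ on $\mathcal P_1(\Lambda r)$. Hence $\rho^\star\lesssim r$.*

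We prove this in App. C. The next result shows that no test does substantially better, whichever pilots are supplied.

**Theorem 3.2 (Minimax lower bound).** *For every pair of pilots satisfying (2), we have $\rho^\star\gtrsim r/L_n^2$, where*

$$L_n=\begin{cases}1,& r\in\{r_1,r_2,r_6,r_7\},\\ \log(er/r_1),& r\in\{r_3,r_4\},\\ \log(en),& r=r_5.\end{cases}$$

*In particular, $r/\log^2(en)\lesssim\rho^\star\lesssim r$. In the cases $r=r_1,\dots,r_4$, the lower bound holds even if $Z$ is known to be uniform.*

The proof, in App. D, hides mixtures of product laws in the fine structure of $Z$ and matches their moments to those of smooth alternatives.

**When learned models suffice.** Since $L_n$ is bounded when $r\asymp r_1$, the boundary of the known-model regime can be located exactly.

**Corollary 3.3 (Attaining the known-model rate).** *Let $s\ge d/4$. Then $r=\max_{i\le4}r_i$, and $\rho^\star\asymp r_1$ when both pilots are exact. For sequences $\delta_X\le\delta_Y$, we have $\rho^\star=O(r_1)$ if and only if*

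$$\delta_X=O(n^{-1/4})\quad\text{and}\quad \min\Big\{\frac{\delta_X}{r_1},\ \frac{\delta_X\delta_Y}{n^{-1/2+d_X/(8s+2d)}}\Big\}=O(1).$$

The proof is in App. E. For $\delta_X\asymp\delta_Y$, the familiar $n^{-1/4}$ requirement is therefore necessary, although the target rate is slower than $n^{-1/2}$. If the better pilot models a continuous variable, unequal errors can have a polynomially larger product.

### 3.2 Closed-Form Test Statistics

We use the grid of side $1/(\ell\lceil r^{-1/s}\rceil)$, where $\ell$ is the constant in Lem. C.1. A binary variable has two pieces.

Split the signed sample into four folds with independent Poisson sizes of mean $\nu=n/8$. Let $G_c^f$ be the sum of the signs $\zeta\zeta'$ in cell $c$ and fold $f$, and let $S_c^f=\operatorname{sign}(G_c^f)$, with $\operatorname{sign}(0)=0$. Let $N_c,N_j,N_l$ be the numbers of points of fold 1 in a cell, row and $z$-piece.

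The first statistic correlates signs from one fold with another fold. It damps the rows in which bias could accumulate. With $\kappa=k_X^{-1/4}\vee(1\wedge r/\sigma)$, set

$$V_j=\frac1{k_X}\sum_iS^1_{ij}S^2_{ij},\qquad \omega_j=\frac{\kappa}{\sqrt{V_j\vee\kappa^2}},\qquad T^{\rm sign}=\frac1\nu\sum_j\omega_j\sum_iS^3_{ij}G^4_{ij}.$$

The second is a weighted quadratic statistic:

$$W_c=\Big(1+N_c+\frac{JN_j}{J+\nu}+\frac{k_ZN_l}{k_Z+\nu}\Big)^{-1},\qquad T^{\rm quad}=\sum_cW_cG_c^3G_c^4 .$$

Their thresholds are multiples of $t_1=r(1\wedge r/\sigma)$ and $t_2=n^2r^2/(K+n)$, with constants $C_1,C_2$ chosen in App. C.2.

> **Algorithm 1: Black-box conditional independence test**
>
> **Input:** data, samplers for $\hat p,\hat q$, and $\delta_X,\delta_Y,s,B,\alpha$.
>
> 1. Form the grid, the signed sample and the folds. If the fold sizes sum to more than $n$, stop without rejecting.
> 2. If $K\le n$ and $r<\delta_X$, reject when $T^{\rm sign}>C_1t_1$.
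> 3. For all other parameter values, reject when $T^{\rm quad}>C_2t_2$.

## 4. Illustration: Three Scalar Variables

Let $d_X=d_Y=d_Z=s=1$, so that the known-model rate is $n^{-2/7}$. Consider two pairs of errors with the same product $n^{-3/7}$.

- If $(\delta_X,\delta_Y)=(n^{-1/4},n^{-5/28})$, then $\rho^\star\asymp n^{-2/7}$. Nothing is lost in rate, although the product is much larger than $n^{-1/2}$.
- If $\delta_X=\delta_Y=n^{-3/14}$, then $\rho^\star$ is $n^{-13/49}$ up to logarithms. A polynomial factor is lost, although the product is much smaller than $n^{-2/7}$.

## 5. Discussion

We have determined the polynomial order of the structure-agnostic separation rate for conditional independence. It depends on the product of the errors, on the smaller error separately, and on which variable is modeled better.

A logarithmic gap remains when $r_3$, $r_4$ or $r_5$ dominates. Our test takes the smoothness and the error bounds as inputs, and we have not studied adaptation. Other error metrics, such as the $\chi^2$ divergence, define different nulls and may lead to different rates.

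# Appendix

## A. Extended Related Work

Neykov et al. (2021) obtain minimax rates when the conditional laws are smooth in $z$. Lundborg et al. (2024) and the kernel score test of arXiv:2612.49954 attain optimal rates under sufficient conditions on nuisance estimation. Berrett et al. (2020) and Li & Liu (2023) bound the type 1 error inflation caused by imperfect models. He et al. (2025) show that tuning a kernel test for power can amplify that inflation. These works do not give the optimal separation as a function of the model errors.

The closest technical work is on tolerant testing (Canonne et al., 2022; Kania et al., 2025). The terms $r_4,r_5$ are the rates of Canonne et al. at $\ell_1$ tolerance $\delta_X^2$. The product bound alone gives tolerance $\delta_X\delta_Y$, which can be polynomially larger. The row-wise bias bound, the term $r_3$, and the realization of the hard instances inside the conditional independence model are the new ingredients here.

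We use several existing ideas:

- Expressing a conditional null through a doubly robust linear moment on the joint space is the approach of Zhang et al. (2024) and, for a binary treatment, Jain & Luedtke (2026).
- Evaluating a witness on a separate fold follows Kim & Ramdas (2024). Rescaling by independently estimated signal strength follows Canonne et al. (2022).
- $T^{\rm quad}$ and the masking argument for $r_6,r_7$ adapt ideas of Chan et al. (2014), Acharya et al. (2015) and Diakonikolas & Kane (2016).
- Binning and random-sign alternatives are classical (Ingster, 1987; Arias-Castro et al., 2018), as is moment matching (Lepski et al., 1999; Wu & Yang, 2016).
- Hiding a latent variable in $Z$ is the idea behind the hardness theorem of Shah & Peters (2020).

## B. Properties of the Signed Measure

### B.1 Proof of Lemma 2.1

Let $\bar p_z=(P_{X|z}+\hat p_z)/2$, and define $u(x,z)\in[-1,1]$ by $(P_{X|z}-\hat p_z)/2=u\bar p_z$. Write $\|u\|_z^2=\int u^2d\bar p_z$. Define $\bar q_z$, $v$ and $\|v\|_z$ analogously for $Y$. Since $(a-b)^2/(2a+2b)\le(\sqrt a-\sqrt b)^2$,

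$$\mathbb E\|u\|_Z^2\le\delta_X^2,\qquad\mathbb E\|v\|_Z^2\le\delta_Y^2.$$

Put $\bar\mu=\bar p_z(dx)\bar q_z(dy)P_Z(dz)$. Averaging over $(\zeta,\zeta')$ gives

$$\mu=\bar\mu+D_P/4,\qquad\Delta=uv\bar\mu+D_P/4. \tag{4}$$

Moreover, $\hat p_z=(1-u)\bar p_z\le2\bar p_z$, so

$$u\bar p_z=u\hat p_z+u^2\bar p_z. \tag{5}$$

*Statement (i).* This follows from (4) and $\int|uv|\,d\bar\mu\le\mathbb E[\|u\|_Z\|v\|_Z]\le\delta_X\delta_Y$.

*Statement (ii).* Under the null, $\mu=\bar\mu$. Cauchy–Schwarz in each cell gives $\sum_c\Delta_c^2/\mu_c\le\int u^2v^2d\bar\mu\le\delta_X^2$.

*Statement (iii).* View $w$ as a function that is constant on cells. For each $(y,z)$, (5) gives

$$\Big|\int wu\,d\bar p_z\Big|\le\Big(\int w^2d\hat p_z\int u^2d\hat p_z\Big)^{1/2}+\|u\|_z^2\le\sqrt{2B}\,\kappa\|u\|_z+\|u\|_z^2 .$$

Integrate this against $|v|\,\bar q_z(dy)P_Z(dz)$, using $\int|v|\,d\bar q_z\le\|v\|_z\le1$. ∎

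### B.2 Cell Masses

**Lemma B.1.** *Let $P\in\mathcal P$. Then $\mu_{ij}\ge\mu_j/(2Bk_X)$. There are also nonnegative $e_c,e'_j$ with $\sum_ce_c\le\delta_X^2$ and $\sum_je'_j\le\delta_Y^2$ such that*

$$\mu_c^2\lesssim\Delta_c^2+\frac{\mu_l^2}{(k_Xk_Y)^2}+\frac{\mu_je_j'}{k_X^2}+\mu_ce_c .$$

*Proof.* The event $\zeta=-1$ has probability $1/2$ and is independent of $(\tilde Y,Z)$. On it, $\tilde X$ falls in piece $i$ with conditional probability at least $1/(Bk_X)$. This proves the first claim.

By (5), $\bar p_z=\hat p_z+u\bar p_z\le2\hat p_z+u^2\bar p_z$, and likewise for $\bar q_z$. Therefore

$$\bar p_z\bar q_z\le4\hat p_z\hat q_z+2\hat p_z\,v^2\bar q_z+u^2\bar p_z\bar q_z.$$

Set $e_c=\int_cu^2d\bar\mu$ and $e_j'=\int_{\text{row }j}v^2d\bar\mu$. Since $D_P$ gives each row mass zero, $e_j'\le\mu_j$. By (4),

$$\mu_c\le|\Delta_c|+2\bar\mu_c\lesssim|\Delta_c|+\frac{\mu_l}{k_Xk_Y}+\frac{e_j'}{k_X}+e_c .$$

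If the last term is the largest, multiply this bound by $\mu_c$. Otherwise square it. ∎

## C. Guarantees for the Test

### C.1 Supporting Lemmas

**Lemma C.1 (Binning).** *There are constants $\ell\in\mathbb N$ and $C$ such that, for every $N\in\mathbb N$ and every $f$ in the unit Hölder ball, the grid of side $1/(\ell N)$ satisfies $\sum_c|\int_cf|\ge\|f\|_1/2-CN^{-s}$.*

*Proof.* Polynomials of degree below $s$ on the unit cube form a finite-dimensional space. On this space, averaging over the grid of side $1/\ell$ converges to the identity as $\ell\to\infty$. Choose $\ell$ so that averaging retains at least half of the $L^1$ norm.

On each cube of side $1/N$, and for each value of any binary coordinates, $f$ is uniformly within $O(N^{-s})$ of its Taylor polynomial. Apply the rescaled inequality to these polynomials and sum. ∎

**Lemma C.2 (Mean of a sign).** *Let $G$ be a difference of independent Poisson variables, with mean $x$ and variance $\lambda$. Then $\mathbb E\operatorname{sign}G$ has the sign of $x$, and*

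$$|\mathbb E\operatorname{sign}G|\asymp1\wedge\frac{|x|}{\sqrt{1+\lambda}}.$$

*Proof.* Fix $\lambda>0$. The Poisson means are $(\lambda\pm x)/2$. The function $m(x)=\mathbb E\operatorname{sign}G$ is odd on $[-\lambda,\lambda]$, and

$$m'(x)=\tfrac12\mathbb E[\operatorname{sign}(G+1)-\operatorname{sign}(G-1)]=\Pr(G=0)+\tfrac12\Pr(|G|=1).$$

One Poisson mean is at least $\lambda/2$, so every atom of $G$ has mass $\lesssim(1+\lambda)^{-1/2}$. This gives the upper bound.

For the lower bound, put $\lambda'=\sqrt{\lambda^2-x^2}$. The series and integral formulas for the Bessel function $I_0$ give

$$\Pr(G=0)=e^{-\lambda}I_0(\lambda')=\frac{e^{\lambda'-\lambda}}\pi\int_0^\pi e^{-\lambda'(1-\cos t)}dt .$$

If $x^2\le1+\lambda$, then $\lambda-\lambda'\le x^2/\lambda\le\lambda\wedge(1+1/\lambda)\le2$. Hence $m'(x)\gtrsim(1+\lambda)^{-1/2}$ in that range. Monotonicity of $m$ handles larger $|x|$. ∎

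### C.2 Proof of Theorem 3.1

We analyze the Poisson folds without the truncation in step 1. Truncation cannot increase the type 1 error, and it occurs with probability at most $2/n$. This is at most $\alpha/4$ unless $n<8/\alpha$. In that case $\Lambda r>1$ for large $\Lambda$, and the alternative is empty.

The $G_c^f$ are independent, with mean $\nu\Delta_c$ and variance $\nu\mu_c$. For $P\in\mathcal P_1(\Lambda r)$ and large $\Lambda$, Lems. 2.1(i) and C.1 give

$$R:=\sum_c|\Delta_c|\ge\Lambda r/10. \tag{6}$$

**Part 1: the sign statistic.** Here $K\le n$ and $r<\delta_X$. The inequality $r\ge r_3$ then implies $r^2\gtrsim\delta_X\delta_Y\tau$. By (3), also $r^2\gtrsim\sigma(n^{-1/2}+\delta_X^2)$. Finally, $r\ge n^{-1/2}\vee\delta_X\delta_Y$. Considering $r\ge\sigma$ and $r<\sigma$ separately, we obtain

$$n^{-1/2}+\delta_X^2+\kappa\delta_X\delta_Y\lesssim t_1. \tag{7}$$

Define

$$m_c=\mathbb ES_c^1,\qquad A_j^2=k_X^{-1}\sum_im_{ij}^2,\qquad b_j=\sum_im_{ij}\Delta_{ij}\ge0.$$

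Given folds 1 and 2, $T^{\rm sign}$ has mean $M_1=\sum_j\omega_jb_j\ge0$. If $\Delta_c\neq0$, Chebyshev's inequality gives

$$\operatorname{Var}S_c^3\le4\Pr(S_c^3\ne\operatorname{sign}\Delta_c)\le\frac{4\mu_c}{\nu\Delta_c^2}.$$

Thus $\operatorname{Var}(S_c^3G_c^4)\le5\nu\mu_c$ for every cell. Since $\omega_j\le1$, the conditional variance of $T^{\rm sign}$ is at most $5/\nu\lesssim t_1^2$.

*Type 1 error.* We have $\mathbb EV_j=A_j^2$ and $\operatorname{Var}V_j\le1/k_X\le\kappa^4$. Splitting on the event $V_j\ge A_j^2/2$ gives, for $A_j>0$,

$$\mathbb E\omega_j\le\frac{\sqrt2\kappa}{A_j}+\Big(1\wedge\frac{4\kappa^4}{A_j^4}\Big)\le\frac{3\kappa}{A_j}.$$

Apply Lem. 2.1(iii) to $w_{ij}=m_{ij}\mathbb E\omega_j$, with $3\kappa$ in place of $\kappa$. Together with (7), this gives $\mathbb EM_1\lesssim t_1$. The inequalities of Markov and Chebyshev now give level $\alpha$ for a large constant $C_1$.

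*Type 2 error.* Put

$$h_c=\frac{\sqrt{1+\nu\mu_c}}\nu,\qquad g_j=\frac{k_X\sqrt{1+\nu\mu_j/k_X}}\nu,\qquad R_j=\sum_i|\Delta_{ij}|.$$

Concavity gives $\sum_ih_{ij}\le g_j$ and $\sum_jg_j\le K\sqrt{1+\nu/K}/\nu\lesssim\sigma$. Lem. B.1 gives $h_{ij}\gtrsim g_j/k_X$. By Lem. C.2, $|m_c|\asymp1\wedge|\Delta_c|/h_c$. Consequently,

$$b_j\gtrsim\sum_i\frac{\Delta_{ij}^2}{|\Delta_{ij}|+h_{ij}}\ge\frac{R_j^2}{R_j+g_j},\qquad b_j\gtrsim\sum_im_{ij}^2h_{ij}\gtrsim A_j^2g_j .$$

Rows with $A_j=0$ have $R_j=0$ and can be discarded. All other rows satisfy $b_j/A_j\gtrsim R_j$. Indeed, if $R_j\ge g_j$, then $b_j/A_j\ge b_j\gtrsim R_j$. Otherwise $b_j/A_j\gtrsim\sqrt{b_jg_j}\gtrsim R_j$.

Let $\omega_j^*=1\wedge\kappa/A_j$. By these bounds, Cauchy–Schwarz and (6),

$$M^*:=\sum_j\omega_j^*b_j\gtrsim\sum_j\frac{R_j^2}{R_j/\kappa+g_j}\gtrsim\frac{R^2}{R/\kappa+\sigma}\gtrsim\Lambda t_1 .$$

Next, $\mathbb E(V_j\vee\kappa^2)\le A_j^2+2\kappa^2$, so $\mathbb E\omega_j^{-1}\le\sqrt3/\omega_j^*$. Cauchy–Schwarz gives

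$$(M^*)^2\le M_1\sum_j(\omega_j^*)^2b_j/\omega_j,$$

and the last sum has expectation at most $\sqrt3M^*$. Hence $M_1\ge\alpha M^*/7$ with probability at least $1-\alpha/4$. For large $\Lambda$, the conditional variance bound gives the claimed power.

**Part 2: the quadratic statistic.** Here $K>n$ or $r\ge\delta_X$. By (3) with $i=1,5$,

$$t_2\gtrsim1+n\delta_X^2. \tag{8}$$

For $N\sim\operatorname{Poisson}(\lambda)$, we have $\mathbb E(1+N)^{-1}\le1/\lambda$ and $\mathbb E(1+N)^{-2}\le2/\lambda^2$. It follows that

$$\mathbb EW_c\le\min\Big\{\frac1{\nu\mu_c},\frac{1+\nu/J}{\nu\mu_j},\frac{1+\nu/k_Z}{\nu\mu_l}\Big\}. \tag{9}$$

Direct calculation also gives $\mathbb E\sum_cW_c^{-1}\le3K+\nu$.

Given fold 1, $T^{\rm quad}$ has mean $M_2=\nu^2\sum_cW_c\Delta_c^2$. With $U=\nu^2\sum_cW_c^2\mu_c^2$, its conditional variance is

$$U+2\nu^3\sum_cW_c^2\mu_c\Delta_c^2\le U+2\sqrt U\,M_2 .$$

We claim that $U\lesssim M_2+U'$ for some $U'\ge0$ with $\mathbb EU'\lesssim t_2^2$. If $K\le n$, take $U'=U$, since $\mathbb EU\le2K\lesssim t_2^2$. If $K>n$, use $W_c^2\le W_c$, Lem. B.1 and (9) to obtain such a $U'$ with

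$$\mathbb EU'\lesssim\frac{n^2}K+\frac n{k_Xk_Y}+\frac{n\delta_Y^2}{k_X}+n\delta_X^2 .$$

Now $t_2\asymp n^2r^2/K$. The first three terms are $\lesssim t_2^2$ by (3) with $i=1,7,6$, respectively. The last is $\lesssim t_2^2$ by (8). This proves the claim.

*Type 1 error.* Lem. 2.1(ii), (8) and (9) give $\mathbb EM_2\le\nu\delta_X^2\lesssim t_2$. Hence also $\mathbb EU\lesssim t_2^2$. Markov and Chebyshev give level $\alpha$ for a large constant $C_2$.

*Type 2 error.* With probability at least $1-\alpha/2$, both $\sum_cW_c^{-1}\lesssim K+n$ and $U'\lesssim t_2^2$. On this event, Cauchy–Schwarz and (6) give

$$M_2\ge\frac{\nu^2R^2}{\sum_cW_c^{-1}}\gtrsim\Lambda^2t_2\gtrsim\Lambda^2 .$$

Thus $U\lesssim M_2^2/\Lambda^2$, and the conditional variance is $\lesssim M_2^2/\Lambda$. Chebyshev's inequality completes the proof for large $\Lambda$. ∎

## D. Minimax Lower Bound

This appendix uses the grid of side $1/N$, where $N=\lfloor r^{-1/s}\rfloor$. A binary variable now has a single piece, so $K=N^d$. Relation (3) still applies.

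For each of $X$ and $Y$, fix a nonzero smooth function supported inside the unit cube, with integral zero and absolute value at most 1. For a binary variable use $2x-1$. Denote the rescaled copies on the pieces by $\psi_i(x)$ and $\psi'_{i'}(y)$. Let $\chi_l(z)$ be rescaled copies of a nonzero smooth bump $0\le\chi\le1$ supported inside the cube. For $j=(i',l)$, put

$$\varphi_j=\psi'_{i'}\chi_l,\qquad\phi_{ij}=\psi_i\varphi_j.$$

Let $g_i^\pm$ and $g'^{\pm}_{i'}$ be the positive and negative parts of $\psi_i$ and $\psi'_{i'}$, each normalized to a probability density.

A *signal* is a function $D=\sum_ct_c\phi_c$ with $|t_c|\le\epsilon_0r$. We choose the constant $\epsilon_0\le1/(4B^2)$ so that all signals lie in the unit Hölder ball, which is possible because $r\le N^{-s}$. A signal integrates to zero in $x$ and in $y$, and $\|D\|_1\asymp K^{-1}\sum_c|t_c|$.

A *background* is a function with a specified finite representation

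$$f_0(x,y,z)=\sum_uw_u(z)\,p_u(x|z)\,q_u(y|z).$$

The weights must be bounded and nonnegative, with $w=\sum_uw_u\ge1$. The $p_u,q_u$ must be conditional densities with $p_u\ge\hat p/2$ and $q_u\ge\hat q/2$.

The *mass* of the background is $W=\int w$. Its two *costs* are $\int\sum_uw_uH^2(p_u,\hat p)\,dz$ and $\int\sum_uw_uH^2(q_u,\hat q)\,dz$. It is *feasible* if $W\le2$ and the costs are at most $\delta_X^2/2$ and $\delta_Y^2/2$, respectively.

### D.1 Supporting Lemmas

**Lemma D.1 (Reduction).** *Consider two priors on pairs $(f_0,D)$ of a background and a signal. Suppose that:*

*(a) under the first, with probability at least $0.9$, $f_0$ is feasible and $D=0$;*

*(b) under the second, with probability at least $0.9$, $f_0$ is feasible and $\|D\|_1\ge2\rho$;*

*(c) the two mixture laws of a Poisson process with intensity $10n(f_0+D)$ are within $0.1$ in total variation.*

*Then $\rho^\star\ge\rho$. If always $w\equiv1$, the same holds with $Z$ restricted to be uniform.*

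*Proof.* Fix a feasible $f_0$ and a signal $D$, and let $Q$ have density $(f_0+D)/W$. Divide the $z$-space into $m$ congruent cubes and attach an independent uniform variable to each. At each $z$, use the variable of its cube to select an index $u(z)$ with probabilities $w_u(z)/w(z)$. Let the random law $P$ have density

$$(w\,p_{u(z)}q_{u(z)}+D)/W.$$

This is nonnegative because $|D|\le1/(4B^2)$. Its $Z$-density is $w/W$, its conditional marginals are $p_{u(z)}$ and $q_{u(z)}$, and $D_P=D/W$.

Each squared pilot error of $P$ is a sum of $m$ independent terms of size $O(1/m)$, and its mean is at most half of the allowed value. So $P\in\mathcal P$ with probability tending to one as $m\to\infty$.

The $n$ sampled values of $Z$ also lie in distinct cubes with probability tending to one. Given such values, and after averaging over $P$, the pairs $(X,Y)$ are independent with conditional law $Q_{XY|Z}$. Thus $Q^n$ is a total variation limit of mixtures of laws $P^n$ with $P\in\mathcal P$ and $D_P=D/W$.

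Suppose a test had both errors at most $\alpha$ at separation $\rho$. Under $Q^n$, it would reject with probability at most $\alpha$ if $D=0$, and at least $1-\alpha$ if $\|D\|_1\ge2\rho$. The Poisson process has at least $n$ points with probability at least $0.99$. Apply the test to $n$ of them, chosen at random. Its rejection probabilities under the two priors would differ by at least $1-2\alpha-0.22>0.1$, contradicting (c). ∎

**Lemma D.2 (Imitating dependence on rows).** *Suppose $\delta_X>0$ and let $\gamma=\delta_X/(2B\delta_Y)$. For $|\theta_j|\le\gamma/(8B)$ and signs $\xi_{ij}$, the function*

$$\hat p\hat q+\sum_j\theta_j\sum_i\xi_{ij}\phi_{ij}$$

*is a background with $w\equiv1$. With $\bar\theta=J^{-1}\sum_j|\theta_j|$, its costs are at most $2B\gamma\bar\theta$ and $4\bar\theta/\gamma$.*

*Proof.* Absorb signs into $\xi$ so that $\theta_j\ge0$. Set

$$\eta_j=\sum_i\xi_{ij}\psi_i,\qquad t=\gamma^{-1}\sum_j\theta_j|\varphi_j|\le\frac1{8B},\qquad\bar t(z)=\int t\,dy.$$

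For each row $j=(i',l)$ use two components,

$$w_{j\pm}=\frac{\theta_j}\gamma\int|\varphi_j|\,dy,\qquad p_{j\pm}=\hat p\pm\gamma\eta_j,\qquad q_{j\pm}=\tfrac12(\hat q+g'^{\pm}_{i'}).$$

Their weights sum to $2\bar t$. Their weighted products sum to $\hat p(\bar t\hat q+t)+\sum_j\theta_j\eta_j\varphi_j$. Add the component

$$w_0=1-2\bar t,\qquad p_0=\hat p,\qquad q_0=\frac{(1-\bar t)\hat q-t}{1-2\bar t}.$$

The total is the stated function. Each conditional density is at least half of its pilot.

For the costs, $H^2(p_{j\pm},\hat p)\le B\gamma^2$. Since $H^2$ is bounded by the $L^1$ distance, $H^2(q_{j\pm},\hat q)\le1$ and $w_0H^2(q_0,\hat q)\le2\bar t$. The claim follows from $\int\bar t\,dz\le\bar\theta/\gamma$. ∎

**Lemma D.3 (Moment matching).** *Let $L\ge2$ be an integer and $0<a\le M/(4L^2)$. There are laws $\pi_0,\pi_1$ on $\mathbb R^2$ with equal moments of total degree at most $L$, and a number $\beta\le8L^4a^2/M^2\le1/2$, of the following form. With probability $1-\beta$, a draw from $\pi_0$ equals $(0,0)$ and a draw from $\pi_1$ equals $\pm(a,-a)$ with a fair sign. With probability $\beta$, the draw is a random point of $[0,M]^2$, which we call a spike.*

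*Proof.* On polynomials of degree at most $L$, consider the functional

$$f\mapsto\tfrac12f(a,-a)+\tfrac12f(-a,a)-f(0,0).$$

Markov's polynomial inequality gives $\|(\partial_1-\partial_2)f\|_\infty\le(4L^2/M)\|f\|_\infty$ on $[0,M]^2$. By Taylor expansion, the functional has norm at most $\cosh(4L^2a/M)-1\le16L^4a^2/M^2$.

By Hahn–Banach and the Riesz representation theorem, it is represented by a signed measure on $[0,M]^2$ with at most this norm. That measure has total mass zero. It therefore equals $b(\pi_0'-\pi_1')$ for probability measures $\pi_0',\pi_1'$ and some $b\le8L^4a^2/M^2$. Use $\pi_0',\pi_1'$ as the two spike laws and take $\beta=b/(1+b)$. ∎

### D.2 Proof of Theorem 3.2

We treat the cases $r=r_i$ in turn. Let $\epsilon>0$ be a small constant, chosen last. Implied constants in the constructions do not depend on it. In Cases 3–5, let $L\ge2$ be the ceiling of a large constant multiple of $L_n$, and set $a=\epsilon r/L^2$. In the other cases, set $a=\epsilon r$.

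Each construction will have the following properties:

- The expected costs are $\lesssim\epsilon\delta_X^2$ and $\lesssim\epsilon\delta_Y^2$, and $\mathbb E(W-1)\lesssim\epsilon$.
- Under the first prior, $D=0$.
- Under the second prior, $|t_c|\asymp a$ outside a fraction of cells whose expectation is $\lesssim\epsilon$.

Markov's inequality then gives conditions (a) and (b) of Lem. D.1 with $\rho\asymp a$. It remains to give the constructions and verify (c).

We use two standard facts. First, the $\chi^2$ divergence between product laws is at most $\exp(\sum\chi^2)-1$, where the sum is over the factors. Second, if $\mathcal L_h$ is the likelihood ratio of a Poisson process with intensity $f+h$ to one with intensity $f$, then

$$\mathbb E_f[\mathcal L_h\mathcal L_{h'}]=\exp\int hh'/f. \tag{10}$$

Write $v_c=10n\int\phi_c^2/(\hat p\hat q)\lesssim n/K$. All $\xi$'s below are independent fair signs.

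**Case 1.** Take $f_0=\hat p\hat q$, and compare $D=0$ with $D=a\sum_c\xi_c\phi_c$. By (10) and (3),

$$1+\chi^2=\prod_c\cosh(a^2v_c)\le\exp(Ca^4n^2/K)\le\exp(C'\epsilon^4).$$

**Case 2.** The function $\hat p\hat q+a\sum_c\phi_c$ is the background $\hat p\hat q$ plus a signal. By Lem. D.2, it is also itself a background with the required costs, because $a=\epsilon\delta_X\delta_Y$. Use these two descriptions as the two priors. The resulting processes are identical.

**Case 3.** Take $M=(\tau\wedge\gamma)/C$, with $C$ so large that $M\le\gamma/(8B)$ and $M^4\sum_iv_{ij}^2\le1$ for every row. This is possible because $\sum_iv_{ij}^2\lesssim\tau^{-4}$.

By (3), $r^2\lesssim\delta_X\delta_YM\le rM$. Lem. D.3 therefore applies for small $\epsilon$, and

$$\beta\lesssim\epsilon^2r^2/M^2\lesssim\epsilon^2,\qquad\beta M\lesssim\epsilon^2\delta_X\delta_Y .$$

For each row, independently draw $(\theta^+,\theta^-)$ from $\pi_0$ or from $\pi_1$, according to the prior, and set $\theta_j=\theta^+-\theta^-$. Take

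$$f_0+D=\hat p\hat q+\sum_j\theta_j\sum_i\xi_{ij}\phi_{ij}.$$

Assign the spike rows to $f_0$ and the other rows to $D$. The spike rows have $\mathbb E\bar\theta\le\beta M$, so Lem. D.2 gives the required costs.

Rows are independent. Fix one and put $V=\sum_iv_{ij}^2$. Averaging (10) over the signs gives the kernel $\prod_i\cosh(\theta\theta'v_{ij})$. Its coefficient of $(\theta\theta')^{2m}$ lies in $[0,(V/2)^m/m!]$.

The first mixture has likelihood ratio at least $1-\beta\ge1/2$ relative to $\theta=0$. Under both priors, $|\theta|\le M$ and $\mathbb E\theta^2\le\beta M^2$, since the second moments agree. So the $2m$-th moments differ by at most $\beta M^{2m}$, and they agree when $2m\le L$. The divergence of the row is therefore at most

$$2\sum_{m>L/2}\frac{(V/2)^m}{m!}\beta^2M^{4m}\lesssim\beta^2M^4V\,2^{-L/2}.$$

Since $J\tau^{-4}=n^2/K$, the sum over rows is at most a constant times

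$$\epsilon^4\,\frac{n^2r^4}K\,2^{-L/2}\asymp\epsilon^4(r/r_1)^{4+d/s}\,2^{-L/2}\lesssim\epsilon^4. \tag{11}$$

**Cases 4 and 5.** For a cell $c=(i,i',l)$, let $p^\pm=(\hat p+g_i^\pm)/2$ and $q^\pm=(\hat q+g'^{\pm}_{i'})/2$. Define

$$\Phi_c^+=\frac{\chi_l(p^+q^++p^-q^-)}{k_Xk_Y},\qquad\Phi_c^-=\frac{\chi_l(p^+q^-+p^-q^+)}{k_Xk_Y},\qquad\Phi_c^0=\frac{2\chi_l\hat p\hat q}{k_Xk_Y}.$$

These have the same $z$-marginal, and each has mass $2\|\chi\|_1/K$. Their key property is that

$$\Phi_c^+-\Phi_c^-=\frac{\chi_l(p^+-p^-)(q^+-q^-)}{k_Xk_Y}$$

is a fixed positive constant times $\phi_c$. The $g_i^\pm$ have disjoint supports and height $O(k_X)$, and similarly for $Y$. Hence $\sum_c(\Phi_c^++\Phi_c^-+\Phi_c^0)\le C_3\hat p\hat q$ for a constant $C_3\ge2$.

Let $\lambda=20n\|\chi\|_1/K\asymp\sigma^{-2}$, and choose $M$ as follows.

- In Case 4, (3) with $i=4,5$ gives $\sigma\lesssim1$. Take $M=\sigma/C$ with $C$ so large that $2C_3M\le1$ and $12C_3\lambda M^2\le1$.
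- In Case 5, take $M=1/(2\lambda)$.

In both cases $r^2\asymp\delta_X^2M\le rM$. So Lem. D.3 applies, with $\beta\lesssim\epsilon^2r^2/M^2\lesssim\epsilon^2$ and $\beta M\lesssim\epsilon^2\delta_X^2$.

Draw $(\theta_c^+,\theta_c^-)$ independently from $\pi_0$ or from $\pi_1$. Put $\theta_c^0=-\theta_c^+-\theta_c^-$ in Case 4 and $\theta_c^0=0$ in Case 5. Take

$$f_0+D=\hat p\hat q+\sum_c\ \sum_{\iota\in\{+,-,0\}}\theta_c^\iota\Phi_c^\iota,$$

assigning spike cells to $f_0$ and all other cells to $D$.

A spike adds product components of total mass at most $4M/K$, each with squared Hellinger errors at most 1. So the expected costs and $\mathbb E(W-1)$ are at most $4\beta M$. In Case 4, the weight on $\hat p\hat q$ remains at least $1-4M\ge0$, and $w\equiv1$.

The process is a superposition of one process whose law is fixed and independent processes with intensities $10n(C_3^{-1}+\theta_c^\iota)\Phi_c^\iota$. By data processing, it suffices to compare their counts, which are Poisson with means $\lambda(C_3^{-1}+\theta_c^\iota)$.

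*In Case 4,* (10) gives the kernel $\exp(C_3\lambda\langle\theta,\theta'\rangle)$ on $\mathbb R^3$. Under both priors, $\|\theta\|^2\le6M^2$ and $\mathbb E\|\theta\|^2\le6\beta M^2$. The moment tensors of order $m\ge2$ therefore differ in norm by at most $2\beta(6M^2)^{m/2}$, and they agree for $m\le L$. As in Case 3, each cell has

$$\chi^2\le8\beta^2\sum_{m>L}\frac{(6C_3\lambda M^2)^m}{m!}\le8\beta^22^{-L}.$$

Since $K\beta^2\lesssim\epsilon^4n^2r^4/K$, the bound (11) applies again.

*In Case 5,* work with signed measures on $\mathbb Z_{\ge0}^2$ under convolution. Let $E^+$ and $E^-$ be the point masses at the two unit vectors, each minus the point mass at the origin. By generating functions, the law of the two informative counts is their law at $\theta=0$ convolved with $\exp(\lambda\theta^+E^++\lambda\theta^-E^-)$.

The exponent has $\ell_1$ norm at most $4\lambda M=2$, and the terms of degree at most $L$ cancel between the priors. The total variation distance over all cells is thus at most $K\sum_{m>L}2^m/m!$. Since $K\le r_1^{-d/s}\le n^2$, this is below $0.1$ for our choice of $L$.

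**Cases 6 and 7.** We divide the cells into $G$ groups of $k=K/G$ cells and associate a function $\Psi_g$ with each group.

- In Case 6, the groups are the rows $g=(i',l)$. Set $\delta=\delta_Y$ and $\Psi_g=\mathbf 1_l(z)\,\hat p\,(\hat q+k_Y\mathbf 1_{i'}(y))/(2k_Y)$.
- In Case 7, the groups are the $z$-pieces $g=l$. Set $\delta=1$ and $\Psi_g=\mathbf 1_l(z)\hat p\hat q$.

In both cases $\int\Psi_g=1/G$, $\sum_g\Psi_g\le B\hat p\hat q$, and $\Psi_g\ge1/(2B^2)$ on the cells of $g$. By (3), $r^4\asymp\delta^2G^2k/n^3$ and $r^4\gtrsim Gk/n^2$. Hence $n/G\lesssim\delta^2\le1$.

Start from the background $\hat p\hat q$. Under both priors, declare each group *heavy* independently with probability $\beta=\epsilon\delta^2n/G\lesssim\epsilon$. For each heavy group, add $G\Psi_g/(10n)$ to the background. Under the second prior only, add $a\sum_{c\in g}\xi_c\phi_c$ to $D$ for each group that is not heavy.

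The expected added mass is at most $\epsilon\delta^2$. The $X$-cost is zero. The $Y$-cost is at most the added mass in Case 6 and zero in Case 7.

By superposition, it suffices to observe separately, for each group, a process with intensity $10n$ times the sum of $\Psi_g/B$ and that group's additions. Its expected count is $\lambda=10n/(BG)\lesssim1$, or $\lambda+1$ if the group is heavy. Its points have density $G\Psi_g$. When a signal is present, this density is multiplied by $1+\sum_{c\in g}\xi_ch_c$, where $h_c=aB\phi_c/\Psi_g$.

The $h_c$ have disjoint supports. Under $G\Psi_g$, they have mean zero and $\mathbb Eh_c^2\lesssim a^2/k$. Put $S=\sum_{c\in g}\xi_c\mathbb Eh_c^2$, which is symmetric and satisfies $|S|\le1$ for small $\epsilon$.

Given $m$ points, the sign mixture has $\chi^2$ divergence $\mathbb E(1+S)^m-1$ from the law with no signal. This vanishes for $m\le1$, and is otherwise at most $2^m\mathbb ES^2\lesssim2^ma^4/k$. Under the first prior, the probability of $m$ points is at least $\beta e^{-\lambda-1}/m!$. Each group therefore has

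$$\chi^2\lesssim\sum_{m\ge2}\frac{(\lambda^m/m!)^2}{\beta/m!}\cdot\frac{2^ma^4}k\lesssim\frac{\lambda^4a^4}{\beta k}.$$

The sum over groups is $\lesssim n^3a^4/(\epsilon\delta^2G^2k)\lesssim\epsilon^3$.

In every case, condition (c) holds for small $\epsilon$, and Lem. D.1 gives $\rho^\star\gtrsim a$. Cases 1–4 have $w\equiv1$, which proves the statement for uniform $Z$. ∎

## E. Proof of Corollary 3.3

Evaluate the $F_i$ formally at $k_\bullet=\rho^{-d_\bullet/s}$. For $i\in\{1,4,5,6,7\}$, the inequality $\rho\ge r_i$ is then equivalent to $\rho^2\ge F_i$.

Take $\rho=r_1\vee r_4$. Since $s\ge d/4$, we have $K=\rho^{-d/s}\le n$. Hence $F_5\le F_4\le\rho^2$ and $F_6,F_7\le F_1\le\rho^2$. This proves $r=\max_{i\le4}r_i$. For exact pilots, $r=r_1$, and so $\rho^\star\asymp r_1$.

Thms. 3.1 and 3.2 now give

$$\frac{r/r_1}{\log^2(er/r_1)}\lesssim\frac{\rho^\star}{r_1}\lesssim\frac r{r_1}.$$

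Thus $\rho^\star=O(r_1)$ exactly when $r_2,r_3,r_4=O(r_1)$. By the table, the conditions on $r_4$ and $r_3$ are the first and second conditions of the corollary. The second also implies $r_2=O(r_1)$, because $\delta_Y\le1$ and $n^{-1/2+d_X/(8s+2d)}\le r_1$. ∎
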